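# Interaction in Context-Aware Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware local differential privacy (LDP) gives each ordered pair of symbols its own privacy level. Acharya, Bonawitz, Kairouz, Ramage and Sun showed that one-round schemes turn this freedom into savings for distribution estimation. We ask how far the savings extend to identity testing, and whether one round is still enough. Under classical LDP it is. Under context-aware LDP it is not, and we determine how much can be lost. For every symmetric privacy matrix on $k$ symbols, we characterize the noninteractive sample complexity up to polylogarithmic factors. We then show that an interactive tester with $n$ users can be replaced by a noninteractive one with $\tilde O(n\min\{n,k\}^{1/6})$ users. An explicit 6-regular policy graph attains this bound at every accuracy: at constant accuracy it needs $\tilde\Theta(k)$ users with one round and $\tilde\Theta(k^{6/7})$ with two or more. For asymmetric matrices, the largest ratio at high accuracy rises from $\tilde\Theta(k^{1/6})$ to $\tilde\Theta(k^{1/4})$.

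## 1 Introduction

Classical LDP protects all pairs of symbols equally, which is costly on large domains. The context-aware framework of Acharya et al. [1] replaces the parameter $\varepsilon$ by a matrix $E$, which may be symmetric or asymmetric. For two families of matrices, block-structured and high-low, they give noninteractive estimators that beat classical LDP, together with matching lower bounds.

Those estimation rates leave no room for improvement, so we study the companion task of testing whether the data follow a given distribution. Here the restriction to one round can be expensive. There are matrices whose context helps estimation polynomially and gives one-round testers essentially nothing, while a second round recovers a polynomial saving. This work finds the exact size of that effect.

### 1.1 Related work

Symmetric matrices correspond to metric privacy [2], and policy graphs come from Blowfish privacy [3]. Counting queries in the local version of these models are studied in [4]. We know of no earlier sample complexity bounds for identity testing under a general privacy matrix.

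Under $\varepsilon$-LDP with $\varepsilon\le1$, identity testing at distance $\alpha$ takes $\Theta(k/(\varepsilon\alpha)^2)$ users with public coins [5, 6]. Sequential interaction does not reduce this [7, 8, 9]. The advantage of interaction shown in [8] is over protocols without public coins.

The closest work is by Acharya, Canonne, Liu, Sun and Tyagi [9]. For any family of channels, they prove an interactive lower bound in terms of the operator and nuclear norms of an information matrix. It complements the noninteractive Frobenius-norm bound of [5]. They also design a family of "leaky-query" channels on which interaction saves a factor $k^{1/4}$, the most by which these two lower bounds can differ. Their family is not a privacy constraint, and comparing two lower bounds does not bound the gap between the true complexities.

We use several ideas from these papers. Lemma 3 is the argument of [5], and the case $s=2$ of Lemma 5 is essentially that of [9]. Estimating first and querying second appears in [8, 9]. The example in Section 5 adapts the leak of [9]. Lemma 2 is Levin's work-investment strategy [10].

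### 1.2 Our contributions

For every symmetric $E$, we show that the noninteractive sample complexity is $\tilde\Theta(\Gamma(E)/\alpha^2)$. The quantity $\Gamma(E)$ measures how concentrated a log-Lipschitz function can be in $L^{3/2}$ (Theorem 1).

We then prove that interaction reduces a sample size $N$ to no less than $\tilde\Omega(\max\{N^{6/7},N/k^{1/6}\})$ (Theorem 2). The first term comes from a martingale argument in $\ell_{3/2}$ and is out of reach of the bound in [9]. On Ramanujan policy graphs, two rounds attain both terms (Theorem 3).

Symmetry is necessary. A combination of block and high-low constraints gives a gap of $\tilde\Omega(k^{1/4})$, and for $\alpha\le1/(32k)$ no matrix gives more (Theorem 4).

Finally, we find both testing rates for two natural models. Interaction saves at most polylogarithmic factors under block-structured LDP, and a polynomial factor under per-attribute privacy.

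### 1.3 Organization

Section 2 gives definitions. Sections 3 and 4 treat noninteractive and interactive testing for symmetric matrices. Section 5 treats asymmetric matrices, Section 6 gives the two examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $|\mathcal X|=k\ge2$, let $u$ be the uniform distribution on $\mathcal X$, and put $L=\log_2(2k)$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide only powers of $L$. Throughout, $0<\alpha\le1/8$.

**Definition 1 (Context-aware LDP [1]).** Let $E$ have off-diagonal entries $\varepsilon_{x,x'}\in(0,\infty]$. Let $\mathcal K$ be the cone of functions $f\ge0$ with $f(x)\le e^{\varepsilon_{x,x'}}f(x')$ whenever $\varepsilon_{x,x'}<\infty$. A channel $Q$ with finitely many outputs is $E$-LDP if $Q(y\mid\cdot)\in\mathcal K$ for every $y$.

**Identity testing.** Users hold independent samples from $p$, and each sends one $E$-LDP report. The server knows $q$. It must distinguish $p=q$ from $d_{TV}(p,q)\ge\alpha$ with error at most $1/3$. Public coins are always available. We write:

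- $n_1$ for the sample complexity when the channels depend only on the coins;
- $n_2$ for the sample complexity when a second group of users may also see the reports of a first group;
- $n_\infty$ for the sample complexity when each user may see all earlier reports.

Each is a worst case over $q$, and $n_\infty\le n_2\le n_1$. We write $Qp$ for the law of a report.

**Symmetric matrices.** Let $d$ be the shortest-path metric of $E$, which defines the same cone. Put
$$r_x=\min\{1,\min_{x'\ne x}d(x,x')\},\qquad r(A)=\max_{x\in A}r_x .$$
For a nonempty set $A$ and a distribution $\mu$, let $\kappa_s(A,\mu)\in[1,\infty]$ be the least constant such that
$$\Big(\frac1{|A|}\sum_{x\in A}f(x)^s\Big)^{1/s}\le\kappa_s(A,\mu)\,\langle\mu,f\rangle\qquad\text{for all }f\in\mathcal K .$$
Define
$$\Gamma=\sup_{A,\mu}\frac{|A|}{r(A)^2\,\kappa_{3/2}(A,\mu)^{3/2}},\qquad \Gamma'=\sup_{A,\mu}\frac{|A|}{r(A)^2\,\kappa_2(A,\mu)} .$$
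Since $\kappa_2\le|A|^{1/6}\kappa_{3/2}$ and $\kappa_{3/2}\ge1$, we have $\Gamma'\ge k^{-1/6}\Gamma$.

**Standard facts.**

- **(F1)** Without privacy, identity testing on $M$ symbols at distance $\tau$ and error $\delta\le1/3$ takes $O(\sqrt M\tau^{-2}\log(1/\delta))$ samples [11]. Already for two symbols, $\Omega(\tau^{-2})$ are necessary.
- **(F2)** Under $\varepsilon$-LDP with $\varepsilon\le1$, $n_1=O(k/(\varepsilon\alpha)^2)$ [6].
- **(F3)** For uniform signs $\xi_i$ and $Z=\sum_i\xi_ia_i$, the bound $\mathbb EZ^4\le3\|a\|_2^4$ gives $\mathbb E|Z|\ge\|a\|_2/\sqrt3$ and $\Pr(|Z|\ge\|a\|_2/2)\ge3/16$.
- **(F4)** Real martingale differences satisfy $\mathbb E|\sum_t\Delta_t|^s\le2\sum_t\mathbb E|\Delta_t|^s$ for $1\le s\le2$ [12].
- **(F5)** For $t\in[0,1]$, $t^{1-1/L}\le2(t+1/k)$, because $k^{1/L}\le2$.

## 3 Noninteractive Testing under Symmetric Matrices

**Theorem 1.** *For every symmetric $E$,*
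$$c\,\Gamma/\alpha^2\le n_1\le CL^{13}\,\Gamma/\alpha^2 .$$

Under $\varepsilon$-LDP with $\varepsilon\le1$, $\Gamma=\Theta(k/\varepsilon^2)$. Without privacy, $\Gamma=\sqrt k$. Like the schemes of [1], our tester uses $\log_2k+O(1)$ bits per user.

### 3.1 Achievability using random subsets

For nonempty $S\subseteq\mathcal X$, let $f_S(x)=e^{-d(x,S)}$. This is the smallest function in $\mathcal K$ that is at least $1$ on $S$. The function $\tilde f_S=f_S^{1-1/L}$ leaves a $1/L$ fraction of the privacy budget unused. Below, $M$ ranges over the powers of two in $[1,2k]$.

**Lemma 1.** *There are weights $w_{S,M}\ge0$ such that, for every $x$,*
$$\sum_{S,M}w_{S,M}\Big(\tilde f_S(x)+\frac1M\Big)\le1,\qquad \sum_{S\ni x,\;M}\frac{w_{S,M}\,r_x}{|S|^{1/2}M^{1/4}}\ge v:=\frac{c}{L^{5/2}\,\Gamma^{1/2}} .$$

For each $M$ we define a random channel $Q_M$. Draw $S_1,\dots,S_M$ independently. Each equals $S$ with probability $w_{S,M}/M$ and is otherwise empty, with $\tilde f_\emptyset=0$. Draw uniform signs $\xi_j(x)$, and put $\gamma_x=r_x/(4L)$.

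If $\sum_j\tilde f_{S_j}(x)>3L$ for some $x$, the channel always outputs $\bot$. Otherwise
$$Q_M(j,\pm\mid x)=\frac{\tilde f_{S_j}(x)}{12L}\big(1\pm\gamma_x\xi_j(x)\mathbf 1\{x\in S_j\}\big),$$
and the remaining probability goes to $\bot$.

**Proposition 1.** *Every realization of $Q_M$ is $E$-LDP, and for all $p,q$,*
$$\sum_MM^{-1/4}\,\mathbb E\,d_{TV}(Q_Mp,Q_Mq)\ge cL^{-2}v\,\|p-q\|_1 .$$

**Lemma 2.** *Let $Q$ be a random channel with at most $M$ outputs. Using independent copies of $Q$, a noninteractive protocol with $O(\sqrt M/\beta^2)$ users distinguishes $q$ from every $p$ with $\mathbb E\,d_{TV}(Qp,Qq)\ge\beta$.*

These three statements are proved in Appendix A.

If $d_{TV}(p,q)\ge\alpha$, then some $M$ has expected output distance at least $\beta_M=cL^{-3}v\alpha M^{1/4}$. For each $M$ with $\beta_M\le1$, run Lemma 2 $O(L)$ times and take the majority. Reject if any majority rejects. Each run uses $O(L^6/(v\alpha)^2)=O(L^{11}\Gamma/\alpha^2)$ users, which proves the upper bound.

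### 3.2 Lower bound

We first set up notation that applies to any $E$. Let $h_1,\dots,h_m$ be vectors that each sum to zero, with $\sum_i|h_i(x)|\le q(x)/2$ for all $x$. For $z\in\{\pm1\}^m$, let $p_z=q+\sum_iz_ih_i$. For a channel $Q$ and $y\sim Qq$, put
$$g_y(i)=\frac{(Qh_i)(y)}{(Qq)(y)},\qquad H_Q=\mathbb E_y\,g_yg_y^{\top}.$$
Let $P_0$ be the law of the coins and the $n$ reports under $q$. Let $P_1$ be their law under $p_z$ with $z$ uniform. We say that a protocol *detects* the perturbation if $d_{TV}(P_0,P_1)\ge1/20$.

**Lemma 3.** *If a noninteractive protocol detects the perturbation, then $n\sup_Q\|H_Q\|_F\ge1/20$.*

The exponent $3/2$ enters through the next lemma. Both lemmas are proved in Appendix B.

**Lemma 4.** *Suppose that $|g_y(i)|\le\theta F_y(i)$, that $\mathbb E_yF_y(i)=1$ for all $i$, and that $\sum_iF_y(i)^{3/2}\le W$ for all $y$. Then, for every $\omega\in\mathbb R^m$,*
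$$\|H_Q\|_F\le\theta^2W,\qquad \omega^\top H_Q\,\omega\le\theta^2W^{2/3}\|\omega\|_{3/2}^2 .$$

Now let $E$ be symmetric. Fix $A$ and $\mu$, and write $r=r(A)$ and $\kappa_s=\kappa_s(A,\mu)$. If $|A|=r=1$, the bounds we want follow from (F1). Otherwise we choose $m\ge|A|/3$ disjoint pairs $\{x_i,x_i'\}$ as follows.

- If $r=1$, pair the symbols of $A$ arbitrarily.
- If $r<1$, take a maximal family of disjoint pairs in $A$ at distance at most $2r$. If it has fewer than $|A|/3$ pairs, then more than $|A|/3$ symbols remain, pairwise more than $2r$ apart. In that case, pair each remaining symbol with its nearest neighbor instead. These pairs are disjoint by the triangle inequality.

In all cases, every $f\in\mathcal K$ satisfies
$$|f(x_i)-f(x_i')|\le r\big(f(x_i)+f(x_i')\big).$$
Also, either both members of the pair lie in $A$, or $x_i\in A$ and $f(x_i')\le ef(x_i)$.

Let $q$ be the average of $\mu$ and the uniform distribution on the $2m$ paired symbols. Put $h_i=(\alpha/m)(\delta_{x_i}-\delta_{x_i'})$. Then $d_{TV}(p_z,q)=\alpha$, so every tester detects the perturbation.

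For an $E$-LDP channel, the function $f_y=Q(y\mid\cdot)/(Qq)(y)$ lies in $\mathcal K$. It satisfies $\langle q,f_y\rangle=1$, and hence $\langle\mu,f_y\rangle\le2$. Put $F_y(i)=(f_y(x_i)+f_y(x_i'))/2$ and $\theta=2\alpha r/m$. Then, for $s\in\{3/2,2\}$,
$$|g_y(i)|\le\theta F_y(i),\quad \mathbb E_yF_y(i)=1,\quad \sum_iF_y(i)\le2m,\quad \sum_iF_y(i)^s\le Cm\kappa_s^s.\tag{1}$$
Lemmas 3 and 4, with $W=Cm\kappa_{3/2}^{3/2}$, give
$$n_1\ge\frac{c}{\theta^2W}\ge\frac{c\,|A|}{\alpha^2r^2\kappa_{3/2}^{3/2}} .$$
Taking the supremum over $A$ and $\mu$ completes the proof of Theorem 1. ∎

## 4 Interactive Testing under Symmetric Matrices

**Theorem 2.** *For every symmetric $E$,*
$$n_\infty\ge c\max\big\{(\Gamma/\alpha^2)^{6/7},\ \Gamma'/\alpha^2\big\}.$$
*Consequently, $n_1=\tilde O\big(n_\infty\min\{n_\infty,k\}^{1/6}\big)$.*

The consequence follows from Theorem 1 and $\Gamma'\ge k^{-1/6}\Gamma$.

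To show that it is tight, we use the graphs of Lubotzky, Phillips and Sarnak [13]. For infinitely many $k$, they construct a 6-regular Cayley graph on $k$ vertices in which every eigenvalue except the top one lies in $[-2\sqrt5,2\sqrt5]$.

**Theorem 3.** *On such a graph, let $\varepsilon_{x,x'}=\frac23\ln5$ for adjacent symbols and $\infty$ otherwise. Then $n_1=\tilde\Theta(k/\alpha^2)$, while $n_2$ and $n_\infty$ are both*
$$\tilde\Theta\Big(\max\big\{(k/\alpha^2)^{6/7},\ k^{5/6}/\alpha^2\big\}\Big).$$
*Distribution estimation to expected error $\alpha$ is possible in one round with $\tilde O(k^{5/3}/\alpha^2)$ users.*

For estimation, this context is therefore worth as much as $k^{1/3}$ equal blocks in [1], up to logarithms. For one-round testing, it is essentially no better than classical LDP.

The bound of [9] is proportional to $\alpha^{-2}$. Letting $\alpha\to0$ in Theorem 3 shows that it is at most $\tilde O(k^{5/6}/\alpha^2)$ here, so it cannot give the exponent $6/7$.

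### 4.1 Achievability using two rounds

The first round produces a weak estimate of $p-q$. The second round measures its correlation with the true difference. The following statement holds for any $E$ and is proved in Appendix A.4.

**Proposition 2.** *Let $T:\mathbb R^{\mathcal X}\to\mathbb R^m$ be linear, with $m\le k$. Suppose that the following $E$-LDP channels exist.*

1. *A channel with output $G\in[-b,b]^m$ such that, under every $p$, we have $\mathbb EG=Tp$, $\mathbb E\|G\|_2^2\le V$, and $\mathbb EG_iG_j=0$ for $i\ne j$.*
2. *For each $\psi\in[-1,1]^m$, a channel whose output is a sign with mean $\gamma\langle\psi,Tp\rangle$.*

*Then two rounds distinguish $p=q$ from $\|Tp-Tq\|_1\ge\alpha$ using*
$$O\Big(\frac{L\sqrt{mV}}{\gamma\alpha^2}+\Big(\frac{Lmb}{\gamma\alpha^2}\Big)^{2/3}\Big)\ \text{users}.$$

We obtain such channels from weighted lists. Let $E$ be symmetric, and put $r=\min_xr_x$ and $\gamma=r/(4L)$. Suppose that a $(1-1/L)E$-LDP channel outputs a function $w:\mathcal X\to[0,1]$ with
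$$\|w\|_2^2\le\ell,\qquad \phi_x:=\mathbb E[w(x)\mid X=x]\ge\phi\quad\text{for all }x .$$
The user also sends independent signs $(\xi_x)_{x\in\mathcal X}$. They are uniform, except that $\xi_X$ has mean $\gamma$. The signs have likelihood ratio at most $(1+\gamma)/(1-\gamma)\le e^{r/L}$, so the whole report is $E$-LDP.

The vector $G_x=\xi_xw(x)/(\gamma\phi_x)$ satisfies condition 1 with $T=I$, $b=1/(\gamma\phi)$ and $V=\ell/(\gamma\phi)^2$. A sign with mean $\gamma\psi_X$ satisfies condition 2. Hence
$$n_2=\tilde O\Big(\frac{\sqrt{k\ell}}{\phi r^2\alpha^2}+\Big(\frac{k}{\phi r^2\alpha^2}\Big)^{2/3}\Big).\tag{2}$$

**Claim 1.** *For the matrix of Theorem 3, $\Gamma\ge ck/L^4$. Moreover, for each $\ell_0\in[1,k]$ there is a list channel with $\ell=2\ell_0$ and $\phi=cL^{-2}(\ell_0/k)^{1/3}$.*

The claim is proved in Appendix C.1.

*Proof of Theorem 3.* The lower bounds follow from Claim 1 and Theorems 1 and 2. Since $\frac23\ln5>1$, we have $r=1$, and (F2) bounds $n_1$ from above.

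Put $n_0=(k/\alpha^2)^{6/7}$ and $\ell_0=\max\{1,k/n_0\}$. Then (2) gives
$$n_2=\tilde O\big(k^{5/6}\ell_0^{1/6}/\alpha^2+(k^{4/3}\ell_0^{-1/3}/\alpha^2)^{2/3}\big).$$
The first term equals $\max\{n_0,k^{5/6}/\alpha^2\}$, and the second is at most $n_0$.

For estimation, take $\ell_0=1$ and average $G$ over the users. The expected $\ell_1$ error is at most $\sqrt{kV/n}$, and $V=\tilde O(k^{2/3})$. Projecting onto the simplex in $\ell_1$ at most doubles the error. ∎

### 4.2 Lower bound

An interactive protocol can aim its next query only as well as it knows $z$. We measure this knowledge by the $\ell_s$ norm of the posterior mean. The next lemma uses the notation of Section 3.2 and is proved in Appendix B.3.

**Lemma 5.** *Let $1\le s\le2$. Suppose that every allowed channel satisfies $\mathbb E_y\|g_y\|_s^s\le a$, and $\omega^\top H_Q\,\omega\le\lambda\|\omega\|_s^2$ for all $\omega$. If a sequentially interactive protocol detects the perturbation, then*
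$$n\lambda\,(na)^{2/s}\ge c .$$

*Proof of Theorem 2.* Use the perturbation of Section 3.2.

For $s=3/2$, (1) and Lemma 4 allow $a=\theta^{3/2}W$ and $\lambda=\theta^2W^{2/3}$. Lemma 5 gives $n^{7/3}\theta^4W^2\ge c$, that is,
$$n^{7/6}\ge\frac{c\,|A|}{\alpha^2r^2\kappa_{3/2}^{3/2}} .$$

For $s=2$, (1) allows $a=C\theta^2m\kappa_2^2$. It also allows $\lambda=2m\theta^2$, because by Cauchy–Schwarz
$$\omega^\top H_Q\,\omega\le\theta^2\,\mathbb E_y\Big[\sum_i\omega_i^2F_y(i)\sum_iF_y(i)\Big]\le2m\theta^2\|\omega\|_2^2 .$$
Lemma 5 now gives $n\ge c|A|/(\alpha^2r^2\kappa_2)$. Take suprema over $A$ and $\mu$. ∎

## 5 Testing under Asymmetric Matrices

**Theorem 4.**

*(i) For every $k=3m+1$ with $m\ge2$, there is a matrix with $n_1=\Omega(k^3/\alpha^2)$ and $n_2=\tilde O(k^{11/4}/\alpha^2)$.*

*(ii) For every matrix $E$ and every $\alpha\le1/(32k)$, we have $n_1=O(L^3k^{1/4}n_\infty)$.*

Part (ii) is proved in Appendix A.5. Its proof applies to any family of channels.

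For part (i), take a symbol $\star$ and $m$ blocks $\{(i,+),(i,0),(i,-)\}$. The matrix has the following entries.

- Between $(i,+)$ and $(i,-)$, the level is $1/m$ in both directions.
- All other levels within a block are $1$.
- In one direction only, as in the high-low model, $\varepsilon_{\star,(i,0)}=\eta:=m^{-1/2}$.
- All remaining entries are infinite.

### 5.1 Achievability using a leak

Let $(Tp)_i=p(i,+)-p(i,-)$. Suppose that $\|p-q\|_1\ge2\alpha$. Then either $\|Tp-Tq\|_1\ge\alpha$, or $p$ and $q$ remain $\alpha$ apart in $\ell_1$ after each $(i,+)$ is merged with $(i,-)$.

Every $\eta$-LDP channel on the merged domain is $E$-LDP. So (F2) handles the second case with $O(m^2/\alpha^2)$ users.

For the first case, put $\gamma=1/(4m)$. With probability $\eta/2$, a user holding $(i,\sigma)$ reports $i$ and a sign $\xi$ with mean $\sigma\gamma$, where $\sigma\in\{1,0,-1\}$. Otherwise the user reports $\bot$. A user holding $\star$ always reports $\bot$. This channel is $E$-LDP because $e^\eta(1-\eta/2)\ge1$.

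Let $G=2\xi e_i/(\eta\gamma)$, where $e_i$ is the $i$th basis vector, and let $G=0$ on $\bot$. Condition 1 of Proposition 2 holds with $b=2/(\eta\gamma)$ and $V=2/(\eta\gamma^2)$. For condition 2, send a sign with mean $\sigma\gamma\psi_i$, or mean zero on $\star$. The resulting cost is
$$\tilde O\big(m^{11/4}/\alpha^2+m^{7/3}/\alpha^{4/3}\big)=\tilde O(m^{11/4}/\alpha^2).$$
Run both tests, each amplified by a constant number of repetitions, and reject if either rejects.

### 5.2 Lower bound

Let $q$ put mass $1/2$ on $\star$ and $1/(4m)$ on each $(i,\pm)$. Perturb the pairs $(i,\pm)$ as in Section 3.2. The first three statements of (1) hold with $\theta=2\alpha/m^2$, and $f_y(\star)\le2$.

Put $R_y(i)=f_y(i,0)-e^{-\eta}f_y(\star)$. Then $R_y(i)\ge0$, $\mathbb E_yR_y(i)\le\eta$, and $F_y(i)\le2e+eR_y(i)$. Therefore
$$|(H_Q)_{ij}|\le\theta^2\big(2e+e\,\mathbb E_y[R_y(i)F_y(j)]\big).$$
The nonnegative matrix with entries $\mathbb E_y[R_y(i)F_y(j)]$ has row sums at most $2m\eta$. Its Frobenius norm is thus at most $\sqrt m\cdot2m\eta=2m$. So $\|H_Q\|_F\le4em\theta^2$, and Lemma 3 gives $n_1=\Omega(m^3/\alpha^2)$. ∎

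## 6 Examples

**Corollary 1 (Block-structured LDP).** *Let the level be $\varepsilon\le1$ within blocks of sizes $k_i\ge2$, and $\infty$ across blocks. Then $n_1$ and $n_\infty$ are both*
$$\tilde\Theta\Big(\frac{\sqrt{\sum_ik_i^2}}{\varepsilon^2\alpha^2}\Big).$$

**Corollary 2 (Per-attribute privacy).** *Let $\mathcal X=\{0,1\}^D$, and let $\varepsilon_{x,x'}$ be $\varepsilon\le1$ times the Hamming distance. With $a=e^{-\varepsilon}$,*
$$n_1=\tilde\Theta\Big(\frac1{\varepsilon^2\alpha^2}\Big(\frac{\sqrt2\,(1+a)^{3/2}}{1+a^{3/2}}\Big)^{D}\Big),\qquad n_2,\,n_\infty=\tilde\Theta\Big(\frac1{\varepsilon^2\alpha^2}\Big(\frac{\sqrt2\,(1+a)}{\sqrt{1+a^2}}\Big)^{D}\Big).$$

At $\varepsilon=1$, the last two rates are about $k^{0.887}/\alpha^2$ and $k^{0.860}/\alpha^2$. A polynomial gap therefore appears even when each binary attribute is simply protected at level $1$. The proofs are in Appendix C.

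## 7 Conclusion

Under symmetric context-aware LDP, removing interaction from an identity tester with $n$ users costs a factor $\tilde\Theta(\min\{n,k\}^{1/6})$ in the worst case. Two rounds already realize this gap. Asymmetry raises the worst factor at high accuracy to $\tilde\Theta(k^{1/4})$.

We have not found a formula for $n_\infty$ for every matrix, nor the largest asymmetric gap at constant $\alpha$. Protocols in which a user speaks more than once are outside our model, and we have not optimized the powers of $L$.

## References

[1] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, Z. Sun. Context-aware local differential privacy. arXiv:1911.00038.

[2] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[3] X. He, A. Machanavajjhala, B. Ding. Blowfish privacy: tuning privacy-utility trade-offs using policies. SIGMOD, 2014.

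[4] Z. Xiang, B. Ding, X. He, J. Zhou. Linear and range counting under metric-based local differential privacy. arXiv:1909.11778.

[5] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. IEEE Trans. Inf. Theory, 2020.

[6] J. Acharya, C. Canonne, C. Freitag, Z. Sun, H. Tyagi. Inference under information constraints III: local privacy constraints. arXiv:2101.07981.

[7] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT, 2020.

[8] T. Berrett, C. Butucea. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. arXiv:2005.12601.

[9] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Interactive inference under information constraints. arXiv:2007.10976.

[10] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[11] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput., 2017.

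[12] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

[13] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

## A Upper Bound Proofs

### A.1 Proof of Lemma 1

By linear programming duality, it suffices to find, for any two distributions $\sigma$ and $\mu$, a pair $(S,M)$ with
$$\frac{\sum_{x\in S}\sigma_xr_x}{|S|^{1/2}M^{1/4}}\ge v\Big(\langle\mu,\tilde f_S\rangle+\frac1M\Big).\tag{3}$$
Let $r_*=\min_xr_x$. A singleton $A$ with a point mass on it shows that $\Gamma\ge r_*^{-2}$. So if some $x$ has $\sigma_xr_x\ge r_*$, then $S=\{x\}$ and $M=1$ satisfy (3).

Otherwise, the symbols with $\sigma_x\ge1/(2k)$ carry at least half of $\sigma$ and have $r_*\le r_x<2kr_*$. Split them into $O(L^2)$ classes by the dyadic scales of $\sigma_x$ and $r_x$. The heaviest class $A$ satisfies
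$$\sigma_xr_x\ge\frac{c\,r(A)}{L^2|A|}\qquad(x\in A).$$

Let $\bar\mu=(\mu+u)/2$. By the definition of $\Gamma$ and compactness, some $f\in\mathcal K$ has
$$\langle\bar\mu,f\rangle=1,\qquad\sum_{x\in A}f(x)^{3/2}\ge\frac{|A|^2}{r(A)^2\,\Gamma} .$$
Sort the values of $f$ on $A$. Since $\sum_{j\le k}1/j\le L$, there is a set $S\subseteq A$ of largest values, with minimum value $t$, such that
$$|S|\,t^{3/2}\ge\frac{|A|^2}{L\,r(A)^2\,\Gamma}.$$

Put $\rho=\langle\bar\mu,f_S\rangle\in[1/(2k),1]$. Since $f\ge tf_S$, we have $\rho\le1/t$. Choose $M$ with $1/(2\rho)<M\le1/\rho$. By (F5) and $\langle u,f_S\rangle\ge1/k$, we have $\langle\mu,\tilde f_S\rangle\le4\rho$. So the bracket in (3) is at most $6\rho$. The left side of (3), divided by this bracket, is at least
$$\frac{c\,r(A)}{L^2|A|}\,|S|^{1/2}\rho^{-3/4}\ge\frac{c\,r(A)}{L^2|A|}\,(|S|t^{3/2})^{1/2}\ge\frac{c}{L^{5/2}\Gamma^{1/2}} .\qquad∎$$

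### A.2 Proof of Proposition 1

For an output $(j,\pm)$, the log-likelihood ratio between $x$ and $x'$ is at most
$$(1-1/L)\,d(x,x')+\gamma_x+2\gamma_{x'}\le d(x,x').$$
The function $J=1-Q_M(\bot\mid\cdot)$ lies in $\mathcal K$ and is at most $1/2$. If $J(x')\ge J(x)$, then
$$\frac{1-J(x)}{1-J(x')}\le1+2\big(J(x')-J(x)\big)\le1+2J(x)\big(e^{d(x,x')}-1\big)\le e^{d(x,x')}.$$
If $J(x')<J(x)$, this ratio is below $1$. Thus $Q_M$ is $E$-LDP.

Fix $j$. For each $x$, the sum $\sum_{j'\ne j}\tilde f_{S_{j'}}(x)$ has independent terms in $[0,1]$ and mean at most $1$. Its exponential moment is at most $e^{e-1}$, so it exceeds $3L-1$ with probability at most $e^{e-3L}\le1/(2k)$. Hence, given $S_j$ and the signs, the channel is in its second case with probability at least $1/2$.

In that case, with $h=p-q$,
$$d_{TV}(Q_Mp,Q_Mq)\ge\frac1{12L}\sum_j\Big|\sum_{x\in S_j}\gamma_x\xi_j(x)h_x\Big| .$$
By (F3) and Cauchy–Schwarz,
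$$\mathbb E\,d_{TV}(Q_Mp,Q_Mq)\ge\frac c{L^2}\sum_S\frac{w_{S,M}}{|S|^{1/2}}\sum_{x\in S}r_x|h_x| .$$
Multiply by $M^{-1/4}$, sum over $M$, and apply Lemma 1. ∎

### A.3 Proof of Lemma 2

Let $Z=d_{TV}(Qp,Qq)$. Let $\tau_l=2^{l-2}\beta$ for those $l\ge1$ with $\tau_l\le1$. Then
$$Z\le\beta/2+\sum_l2\tau_l\mathbf 1\{Z\ge\tau_l\}.$$
If $\mathbb EZ\ge\beta$, it follows that $\sum_l2^l\Pr(Z\ge\tau_l)\ge1$. So some $l$ has $\Pr(Z\ge\tau_l)\ge1/(2^{l+1}l^2)$.

For each $l$, draw $10\cdot2^ll^2$ channels. Test each one on fresh users by (F1), at distance $\tau_l$ and error $4^{-l}/1000$. Reject if any test rejects. Both error probabilities are below $0.1$. The number of users is
$$\sum_lO\big(2^ll^3\sqrt M/(4^l\beta^2)\big)=O(\sqrt M/\beta^2).\qquad∎$$

### A.4 Proof of Proposition 2

Let $C_0$ be a large constant and $h=Tp-Tq$. Ask $n$ users for $G$, and denote sample averages by bars. Put
$$\tau_i^2=\mathbb E_qG_i^2+\frac{b^2}n,\qquad \psi_i=\frac{\sqrt n\,(\bar G_i-(Tq)_i)}{C_0L\tau_i},\qquad \zeta=\frac{\sqrt n\,\alpha^2}{C_0L\sum_i\tau_i}.$$
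The test has two steps.

1. Reject if some $i$ has $|\psi_i|>1$ or $\overline{G_i^2}>C_0L\tau_i^2$.
2. Otherwise, draw 20 uniform sign vectors. For each of them and for $\psi$, estimate its inner product with $h$ using the second channel. With $O(1+(\gamma\zeta)^{-2})$ new users, all 21 estimates are within $\zeta/5$ with probability $0.99$. Reject if any estimate exceeds $\zeta/4$ in absolute value.

Suppose that $p=q$. Since $b\le\sqrt n\tau_i$, Bernstein's inequality and a union bound show that step 1 rejects with probability at most $0.01$. Step 2 accepts whenever its estimates are accurate.

Now suppose that $\|h\|_1\ge\alpha$. There are three cases.

- *Some $i$ has $\mathbb E_pG_i^2>2C_0L\tau_i^2$.* The variable $\overline{G_i^2}/\tau_i^2$ is a sum of independent terms in $[0,1]$, with mean above $2C_0L$. By Chebyshev's inequality, step 1 rejects with probability at least $1-2/(C_0L)$.
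- *$\|h\|_2>\zeta$.* By (F3), some sign vector has absolute inner product at least $\zeta/2$ with $h$, except with probability $(13/16)^{20}<0.02$.
- *Neither holds.* By Cauchy–Schwarz,
$$\mathbb E\langle\psi,h\rangle=\frac{\sqrt n}{C_0L}\sum_i\frac{h_i^2}{\tau_i}\ge\zeta .$$
Since $\mathbb EG_iG_j=0$ for $i\ne j$,
$$\operatorname{Var}\langle\psi,h\rangle\le\frac1{C_0^2L^2}\sum_i\frac{h_i^2\,\mathbb E_pG_i^2}{\tau_i^2}\le\frac{2\zeta^2}{C_0L}.$$
So $\langle\psi,h\rangle\ge\zeta/2$, except with probability $8/(C_0L)$.

In each case the test rejects with probability at least $0.9$.

Finally, $\sum_i\tau_i\le\sqrt{mV}+mb/\sqrt n$. For $n$ of the stated order, we get $n\ge L\sum_i\tau_i/(\gamma\alpha^2)$, and hence $(\gamma\zeta)^{-2}=O(n)$. ∎

### A.5 Proof of Theorem 4(ii)

Fix $q$. Put $\bar q=(q+u)/2$, $\bar p=(p+u)/2$ and $h=\bar p-\bar q$. The server can simulate reports from $\bar p$ by replacing each report, with probability $1/2$, by a draw from $Qu$. Under the alternative, $\|h\|_1\ge\alpha$. Since $2k\le1/\alpha$, we then have $\bar p\le\rho\bar q$ with $\rho=2\|h\|_1/\alpha$.

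**Probes.** A *probe* is an allowed channel $Q$ with a statistic $\varphi(y)\in\mathbb R^j$, $j\le k$, that has mean zero and identity covariance under $Q\bar q$. Its quadratic form is
$$B(h)=j^{-1/2}\Big\|\sum_y\varphi(y)(Qh)(y)\Big\|_2^2 .$$
Average $\varphi$ over two separate groups of $N$ users, take the inner product of the averages, and divide by $\sqrt j$. Under the null, the result has mean $0$ and variance $N^{-2}$. Under the alternative, it has mean $B(h)$ and variance at most $\rho^2/N^2+2\rho B(h)/N$. Comparing it with $10/N$ therefore detects $h$ whenever $NB(h)\ge C\rho$.

**A good mixture of probes.** Put $v_0=c/(k^{1/4}\alpha^2n_\infty)$. We claim that some finite mixture of probes has
$$\mathbb EB(h)\ge v_0\|h\|_1^2\quad\text{for every $h$ that sums to zero.}$$
By the minimax theorem, it suffices to find a probe with $\operatorname{tr}(B\Sigma)\ge2v_0$ for each
$$\Sigma\in\operatorname{conv}\Big\{hh^\top:\sum_xh_x=0,\ \|h\|_1=1\Big\}.$$

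Let $\sigma_x=\sqrt{\Sigma_{xx}}$. By Jensen's inequality, $\|\sigma\|_1\ge1$. Let $h_1,\dots,h_k$ be the columns of $t\Sigma^{1/2}$, where $t=8\alpha/\|\sigma\|_1$. Each column sums to zero. Take the reference distribution $q'=(\bar q+\sigma/\|\sigma\|_1)/2$. Then
$$\sum_i|h_i(x)|\le t\sqrt k\,\sigma_x\le q'(x)/2 .$$

For uniform signs $z_i$, the variable $Z=\|\sum_iz_ih_i\|_1$ has $\mathbb EZ\ge4\alpha$ by (F3). It has $\mathbb EZ^2\le64\alpha^2$ by Minkowski's inequality. Thus $\Pr(Z\ge2\alpha)\ge1/16$. A tester for $q'$ with error $0.01$ uses $O(n_\infty)$ users, and it detects the perturbation because $0.99/16-0.01>1/20$.

Let $H_Q$ be the information matrix of $h_1,\dots,h_k$, computed with $\bar q$ in the denominators. The matrix computed with $q'$ is at most $2H_Q$ in the semidefinite order. So Lemma 5 with $s=2$ gives
$$\sup_Q\|H_Q\|_{\rm op}\cdot\sup_Q\operatorname{tr}H_Q\ge c/n_\infty^2 .$$
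Let $(\lambda_l,e_l)_{l\le j}$ be the top $j$ nonzero eigenpairs of $H_Q$. The statistics $\varphi_l(y)=\langle e_l,g_y\rangle/\sqrt{\lambda_l}$ form a probe with
$$t^2\operatorname{tr}(B\Sigma)=\sum_iB(h_i)=j^{-1/2}\sum_{l\le j}\lambda_l .$$
Take $j=1$ or $j=\operatorname{rank}H_Q\le k$, and use that a maximum is at least a geometric mean. Some probe then has $t^2\operatorname{tr}(B\Sigma)\ge c/(k^{1/4}n_\infty)$. Since $t\le8\alpha$, the claim follows.

**The tester.** By Carathéodory's theorem, the mixture needs at most $k^2$ probes. Average it with the uniform mixture on those probes, so that each has weight at least $1/(2k^2)$. Then $R=B(h)/(v_0\|h\|_1^2)$ satisfies $\mathbb E\min\{R,k^2\}\ge1/2$. Splitting into dyadic ranges, some integer $l\in[0,2L]$ has
$$\Pr(R\ge2^{l-2})\ge c/(2^lL).$$

For each $l$, draw $\lceil C2^lL\rceil$ probes. Run each $O(L)$ times with $N=\lceil C/(2^lv_0\alpha^2)\rceil$, and reject if any majority rejects. A probe with $R\ge2^{l-2}$ has $NB(h)\ge C\|h\|_1^2/(4\alpha^2)\ge C\rho/8$, which suffices for large $C$. A union bound controls the error under the null.

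The total number of users is $O(L^3/(v_0\alpha^2)+L^2k^2)$. This is $O(L^3k^{1/4}n_\infty)$, since $n_\infty\ge c/\alpha^2\ge ck^2$. ∎

## B Lower Bound Proofs

In Lemmas 3 and 5 we fix the public coins, since total variation averages over them. Under $p_z$, a report $y$ has likelihood ratio $1+\langle z,g_y\rangle$ relative to $q$. Also $\|g_y\|_1\le1/2$ and $\mathbb E_yg_y=0$.

### B.1 Proof of Lemma 3

Let $H=\sum_tH_{Q_t}$ have eigenvalues $\lambda_j$. We may assume that $\|H\|_F\le1/2$. For independent uniform $z,z'$,
$$1+\chi^2(P_1\|P_0)=\mathbb E\prod_t(1+z^\top H_{Q_t}z')\le\mathbb E\,e^{z^\top Hz'}\le\prod_j(1-\lambda_j^2)^{-1/2}\le e^{\|H\|_F^2}.$$
The second inequality replaces $z$ and then $z'$ by standard Gaussian vectors, using $\cosh t\le e^{t^2/2}$. Hence $d_{TV}(P_0,P_1)\le\|H\|_F\le n\sup_Q\|H_Q\|_F$. ∎

### B.2 Proof of Lemma 4

Fix $i,j$, and let $U,U'$ be independent copies of $F_y(i)F_y(j)$. By Cauchy–Schwarz, $\mathbb E\sqrt U\le1$. By the inequality of arithmetic and geometric means,
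$$(\mathbb EU)^2=\mathbb E\,UU'\le\tfrac12\,\mathbb E\big[U^{3/2}U'^{1/2}+U^{1/2}U'^{3/2}\big]\le\mathbb EU^{3/2}.$$
Summing over $i,j$ gives
$$\|H_Q\|_F^2\le\theta^4\,\mathbb E_y\Big(\sum_iF_y(i)^{3/2}\Big)^2\le\theta^4W^2 .$$
For the second bound, the Cauchy–Schwarz and Hölder inequalities give
$$\langle|\omega|,F_y\rangle^2\le\langle|\omega|^{3/2},F_y\rangle\,\langle|\omega|^{1/2},F_y\rangle\le\langle|\omega|^{3/2},F_y\rangle\,\|\omega\|_{3/2}^{1/2}\,W^{2/3}.$$
Take expectations and use $\mathbb E_yF_y(i)=1$. ∎

### B.3 Proof of Lemma 5

Let $Y^t$ denote the first $t$ reports. Under the mixture, let $\hat z_t=\mathbb E[z\mid Y^t]$.

**Growth of the posterior mean.** Fix $i$, and let $\tilde z_t=\mathbb E[z_i\mid z_{-i},Y^t]$. This is a martingale that starts at $0$. If report $t$ is $y$, put $\beta=1+\sum_{j\ne i}z_jg_y(j)$. Bayes' rule gives
$$\tilde z_t-\tilde z_{t-1}=\frac{g_y(i)\,(1-\tilde z_{t-1}^2)}{\beta+\tilde z_{t-1}g_y(i)} .$$
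The denominator is at least $1/2$, so the increment is at most $2|g_y(i)|$ in absolute value.

Given the past, the law of report $t$ is at most $3/2$ times its law under $q$. Apply Jensen's inequality and (F4), and sum over $i$. This gives
$$\mathbb E\|\hat z_n\|_s^s\le2\cdot2^s\cdot\tfrac32\,na\le12na .$$

**Stopping.** Let $\mathcal B$ be the event that $\|\hat z_t\|_s^s>480na$ for some $t<n$. This event is determined by the reports. Since $\|\hat z_t\|_s^s$ is a submartingale, Doob's inequality gives $P_1(\mathcal B)\le1/40$.

Modify the protocol so that it uses a constant channel once the threshold has been crossed. Let $P_0'$ and $P_1'$ be the resulting laws. Outside $\mathcal B$, they agree with $P_0$ and $P_1$. Bounding $P_1-P_0$ on any event therefore gives
$$d_{TV}(P_0,P_1)\le1/40+d_{TV}(P_0',P_1').$$

**Divergence.** Before the crossing, report $t$ has conditional likelihood ratio $1+\langle\hat z_{t-1},g_y\rangle$. Its conditional Kullback–Leibler divergence is at most its conditional $\chi^2$ divergence, which is
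$$\hat z_{t-1}^\top H_{Q_t}\hat z_{t-1}\le\lambda(480na)^{2/s}.$$
After the crossing, the divergence is zero. The chain rule and Pinsker's inequality now give
$$d_{TV}(P_0,P_1)\le\frac1{40}+\sqrt{\tfrac12\,n\lambda\,(480na)^{2/s}} .$$
Since the left side is at least $1/20$, the lemma follows. ∎

## C Proofs for the Examples

### C.1 Proof of Claim 1

**Expansion.** Let $\mathsf A$ be the adjacency matrix. For $j\ge1$, non-backtracking walks of length $j$ are counted by
$$5^{j/2}\Big(U_j\big(\tfrac{\mathsf A}{2\sqrt5}\big)-\tfrac15U_{j-2}\big(\tfrac{\mathsf A}{2\sqrt5}\big)\Big),$$
where $U_j$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. There are $6\cdot5^{j-1}$ such walks from each vertex, and $|U_j|\le j+1$ on $[-1,1]$. So averaging over these walks has norm at most $(j+1)5^{-j/2}$ on functions of mean zero.

Apply this average to the indicator of a set $S$ of density $\nu$. The result is supported on the $j$-neighborhood $N_j(S)$. It has mean $\nu$ and second moment at most $\nu^2+(j+1)^25^{-j}\nu$. By Cauchy–Schwarz,
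$$u(N_j(S))\ge\frac{\nu}{\nu+(j+1)^25^{-j}} .\tag{4}$$
This also holds for $j=0$.

**The bound on $\Gamma$.** Let $f\in\mathcal K$ have mean $1$, and let $t$ be its $i$th largest value. Apply (4) to the top $i$ symbols, with $j=\lceil\log_5(k/i)\rceil$. Then $f\ge t5^{-2j/3}$ on a set of density at least $c/L^2$. Hence $t^{3/2}\le CL^3k/i$. Summing over $i$ gives $\kappa_{3/2}(\mathcal X,u)^{3/2}\le CL^4$, so $\Gamma\ge ck/L^4$.

**The list channel.** On input $x$, draw $y$ with probability $e^{-(1-1/L)d(x,y)}/Z$. The graph is vertex-transitive, so $Z$ does not depend on $x$. The channel is therefore $(1-1/L)E$-LDP.

Balls of radius $j$ have at most $2\cdot5^j$ vertices. Use (F5), and split the sum defining $Z$ at radius $\lfloor\log_5k\rfloor$. This gives $Z=O(k^{1/3})$.

Let $w$ be the indicator of the ball around $y$ of radius $j=\lfloor\log_5\ell_0\rfloor$. Then $\|w\|_2^2\le2\ell_0$. By (4), balls of this radius have at least $c5^j/L^2$ vertices. Thus
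$$\phi_x\ge\frac{c\,5^j}{L^2}\cdot\frac{5^{-2j/3}}Z\ge\frac{c}{L^2}\Big(\frac{\ell_0}k\Big)^{1/3}.\qquad∎$$

### C.2 Proof of Corollary 1

Fix $A$ and $\mu$, and let $a_i$ be the size of the intersection of $A$ with block $i$. Apply the definition of $\kappa_{3/2}$ to each block indicator and sum. This gives $\sum_ia_i^{2/3}\le|A|^{2/3}\kappa_{3/2}$. By Hölder's inequality,
$$\frac{|A|}{\kappa_{3/2}^{3/2}}\le\frac{|A|^2}{(\sum_ia_i^{2/3})^{3/2}}\le\Big(\sum_ia_i^2\Big)^{1/2}.$$
Theorem 1 now gives the upper bound.

For the lower bound, choose a dyadic range $[b,2b)$ that contains $t$ of the block sizes, with $tb^2\ge\sum_ik_i^2/(4L)$. Let $A$ be the union of those blocks, and let $\mu$ be uniform on $A$. Every $f\in\mathcal K$ has $\max_Af\le2et\langle\mu,f\rangle$, so $\kappa_2\le\sqrt{2et}$. Hence $\Gamma'\ge cb\sqrt t/\varepsilon^2$, and Theorem 2 applies. ∎

### C.3 Proof of Corollary 2

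For $s>1$, put
$$c_s=\frac{((1+a^s)/2)^{1/s}}{(1+a)/2}.$$
We claim that $\kappa_s(\mathcal X,u)=c_s^D$. Along the last coordinate, the $L^s$ mean of $f\in\mathcal K$ is at most $c_s$ times its average. That average lies in the cone for $D-1$ coordinates, so induction gives $\kappa_s\le c_s^D$. The function $f(x)=a^{|x|}$ gives equality. Theorems 1 and 2 now yield both lower bounds.

For the upper bound on $n_1$, take this $f$, scaled to have mean $1$, and write $\kappa=c_{3/2}^D$. Fix $A$ and $\mu$. Let $f'$ be a uniformly random translate of $f$, and let $U=\sum_{x\in A}f'(x)^{3/2}$. Then
$$U\le k\kappa^{3/2},\qquad\mathbb EU=|A|\kappa^{3/2},\qquad\mathbb E\langle\mu,f'\rangle=1 .$$
Therefore
$$\kappa_{3/2}(A,\mu)\ge\mathbb E(U/|A|)^{2/3}\ge\frac{\mathbb EU}{|A|^{2/3}(k\kappa^{3/2})^{1/3}}=\Big(\frac{|A|}k\Big)^{1/3}\kappa .$$
It follows that $\Gamma=k/(\varepsilon^2\kappa^{3/2})$, and Theorem 1 applies.

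For two rounds, apply randomized response at level $(1-1/L)\varepsilon$ to each bit. Call the result $y$, and let $w(x)=a^{|x-y|}$, where $|x-y|$ is the Hamming distance. Since $\varepsilon D/L\le1$, we may take
$$\ell=(1+a^2)^D,\qquad\phi=e^{-1}\Big(\frac{1+a^2}{1+a}\Big)^D .$$
The first term of (2) is then the claimed rate. It dominates the second term whenever $k\phi^2\le\ell^3$. This holds because $(1+a)^2(1+a^2)\ge2$ for $a\ge1/e$. ∎
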